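\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\NP}{{\mathbb{NP}}}
\newcommand{\OPT}{\textsc{Opt}}
\newcommand{\pmtn}{{\textit{pmtn}}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\begin{document}

\title{On the Hardness of Preemptive Mean Flow-Time Scheduling:\\
Two Processing Times, and Approximation Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bellenguez-Morineau, Chrobak, D\"urr and Prot proved that $P|\pmtn,r_j|\sum C_j$ is strongly $\NP$-hard. We strengthen their theorem in two ways. First, strong $\NP$-hardness holds with only two distinct processing times, which are part of the input. They may be of the form $\{p,p+1\}$, or $\{1,q\}$, or have any fixed rational ratio other than $1$. This is sharp, since the problem with one processing time is known to be polynomial. Second, for unrestricted processing times, the mean flow time has no efficient polynomial-time approximation scheme unless $\mathrm{FPT}=\mathrm{W}[1]$, even if the input is written in unary.
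\end{abstract}

\section{Introduction}

We study the problem considered in~\cite{BBCDKS07,BCDP15}. An instance consists of $m$ identical machines and $N$ jobs, with integer release times $r_j$ and positive integer processing times $p_j$. A schedule runs each job $j$ for a total time of $p_j$, in finitely many intervals after $r_j$, and runs at most $m$ jobs at any moment. An interrupted job may resume on any machine. If $C_j$ is the completion time of $j$, then $C_j-r_j$ is its \emph{flow time}. We want to minimize the total (equivalently, the mean) flow time. For exact optimization this is the problem $P|\pmtn,r_j|\sum C_j$.

Du, Leung and Young~\cite{DLY90} showed that the problem is $\NP$-hard in the ordinary sense for $m=2$. When $m$ is part of the input, strong $\NP$-hardness was proved by Bellenguez-Morineau, Chrobak, D\"urr and Prot~\cite{BCDP15}, who built on~\cite{BK04} and replaced a faulty proof from~\cite{BBCDKS07}. In their reduction, both the number of distinct processing times and the ratio between them are unbounded. On the other side, Baptiste et al.~\cite{BBCDKS07} solved the case $p_j=p$ in polynomial time, with $p$ and $m$ part of the input.

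In Section~\ref{sec: two} we close the gap between these two results. We reduce an instance of \textsc{Exact Cover by 3-Sets} with $n$ sets to an instance whose processing times are \emph{any} two prescribed integers $p<q$ with $q\ge(4n)^6$. In particular, the problem is strongly $\NP$-hard even if all processing times differ by at most one. Some growth condition on $q$ is needed, because the problem is polynomial for bounded $q$.

Strong $\NP$-hardness excludes a fully polynomial-time approximation scheme, unless $\mathbb P=\NP$. It does not exclude an \emph{efficient} scheme (EPTAS), which has ratio $1+\varepsilon$ and runs in time $f(1/\varepsilon)\,|I|^{O(1)}$ on an instance $I$. For the objective $\sum C_j$ such a scheme does exist~\cite{A99}. For the flow time there is a logarithmic approximation~\cite{LR07}, and a quasi-polynomial scheme for constant $m$ and quasi-polynomially bounded data~\cite{ARW23}. Superconstant lower bounds for flow time on parallel machines are given in~\cite{GK07,GKM08}. As we understand them, they concern schedules that keep each job on one machine, and so do not cover the present model. In Section~\ref{sec: approx} we show that the total flow time, with unrestricted processing times, has no EPTAS unless $\mathrm{FPT}=\mathrm{W}[1]$. Under the Exponential Time Hypothesis (ETH) we also exclude running time $f(1/\varepsilon)\,|I|^{o(\varepsilon^{-1/4})}$.

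From~\cite{BCDP15} we take the accounting by delays, and the idea of staircases of short jobs that are linked by a few very long jobs. Blocking machines by streams of unit jobs is a standard device, used for example in~\cite{LR07,BCDP15}. So is the encoding of a graph by numbers with distinct pairwise sums; see~\cite{GKO21}.

\section{A Proof of $\NP$-Hardness for Any Two Processing Times}
\label{sec: two}

Let $e_j=r_j+p_j$, and call $[r_j,e_j)$ the \emph{base interval} of job $j$. A job \emph{waits} when it is released and unfinished but not running. Its total waiting time is its \emph{delay} $C_j-e_j$. In this section we minimize the total delay, which differs from $\sum C_j$ by a constant. We allow negative release times, since they can be removed by a shift.

Fix an instance of the $\NP$-complete problem \textsc{Exact Cover by 3-Sets}~\cite{GJ79}. It consists of three-element sets $T_1,\dots,T_n\subseteq\{1,\dots,3\kappa\}$, and the question is whether $\kappa$ of them are pairwise disjoint. We assume that $n\ge\kappa\ge1$ and $n\ge2$. Fix also any integers $1\le p<q$ with $q\ge(4n)^6$.

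We first encode the sets as staircases. Let $M=3\kappa+2$. Let $a_{ik}=1$ if $k\in T_i$, and $a_{ik}=0$ for all other integers $k$. Staircase $i$ has $M$ steps, and step $s$ has height $\eta_{is}=s-a_{i,s-1}$. Then $1=\eta_{i1}\le\dots\le\eta_{iM}=M$, and
\begin{equation}\label{eq: steps}
|\{s:\eta_{is}\le k\}|=k+a_{ik}\qquad\text{for }k=0,\dots,M.
\end{equation}
For $x\in\mathbb Z^n$ and $k=0,\dots,M$ define
\[
\psi_k(x)=\sum_{i=1}^n\sum_{s=1}^M\min\{k,\eta_{is}-x_i\},
\qquad
Y_k=\psi_k(0)-\kappa k-[1\le k\le3\kappa],
\]
where $[\cdot]$ is $1$ if the condition holds and $0$ otherwise. Note that $Y_0=0$. For $k=1,\dots,M$ let $c_k=Y_k-Y_{k-1}$. By~\eqref{eq: steps},
\[
c_k=\sum_{i=1}^n(M-k+1-a_{i,k-1})-\kappa-[k=1]+[k=3\kappa+1].
\]
Each summand lies between $1$ and $M$, and equals $M$ if $k=1$. Hence $0\le c_k\le nM$.

\begin{Lemma}\label{lem: stairs}
(a) If $x$ is the indicator vector of an exact cover, then for each $k=1,\dots,M$ exactly $c_k$ pairs $(i,s)$ satisfy $\eta_{is}-x_i\ge k$.

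(b) If some $x\in\mathbb Z^n$ satisfies $\sum_ix_i\ge\kappa$ and $\psi_k(x)\ge Y_k$ for all $k=0,\dots,M$, then there is an exact cover.
\end{Lemma}

\begin{proof}
Raising $x_i$ from $v$ to $v+1$ lowers $\psi_k$ by $|\{s:\eta_{is}\le k+v\}|$. By~\eqref{eq: steps}, this amount is $k+a_{ik}$ for $v=0$ and at most $k$ for $v<0$.

In (a) we therefore have $\psi_k(x)=Y_k$ for all $k$, and $\psi_k(x)-\psi_{k-1}(x)$ counts the pairs in question.

In (b), the inequality $\psi_0(x)\ge0$ gives $x_i\le\eta_{i1}=1$ for all $i$. For each element $k\in\{1,\dots,3\kappa\}$ we then get
\[
\kappa k+1\ \ge\ \psi_k(0)-\psi_k(x)\ \ge\ k\sum_ix_i+\sum_{i:\,x_i=1}a_{ik}.
\]
So $k$ belongs to at most one set with $x_i=1$. There are at least $\sum_ix_i\ge\kappa$ such sets.
\end{proof}

The scheduling instance depends on the following values:
\begin{align*}
\lambda&=4n^2, & \tau&=M\lambda, & A&=n\tau,\\
U&=M+2n, & d&=q-p, & d_0&=3A(U+2).
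\end{align*}
In the \emph{far case}, $d\ge d_0$, let $B=3A$. In the \emph{near case}, $d<d_0$, let $B=3A+d$. Put $W=(U+1)B$ and $H=W+q$. Since $A\le16n^4$ and $U+2\le7n$, we have $(U+2)(3A+d_0)\le2520n^6\le q$. It follows that
\begin{equation}\label{eq: cases}
q\ge p+W+A\ \text{ in the far case,}\qquad p\ge W\ \text{ in the near case.}
\end{equation}
In both cases $q\ge W$. For $i=1,\dots,n$ let
\[
b_i=(M+2i)B,\qquad A_i=(n+1-i)\tau,\qquad z_i=b_i+q+A_i,
\]
and let $A_{n+1}=0$. \emph{Block} $i$ is the interval $[b_i,b_i+\tau)$, divided into $M$ \emph{steps} of length $\lambda$. All blocks end before $W$, and $A_i$ is the total length of blocks $i,\dots,n$.

There are three types of \emph{long} jobs, all of length $q$:
\begin{description}
\item[F-jobs:] For $k=1,\dots,M$, job $F_k$ is released at time $kB$. These jobs test the inequalities of Lemma~\ref{lem: stairs}(b).
\item[X-jobs:] For $i=1,\dots,n$, jobs $X'_i$ and $X_i$ are released at times $b_i-B$ and $b_i$. These jobs select the sets.
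\item[Z-job:] One job $Z$ is released at time $W$. It lends its machine to delayed jobs.
\end{description}
Some of the long jobs own a time interval, called a \emph{hole}:
\begin{itemize}
\item The hole of $F_k$ starts at $kB+q$ and has length $\lambda c_k$.
\item In the far case, the holes of $X'_i$ and $X_i$ have length $n+1-i$ and end at $z_i-B$ and $z_i$, respectively.
\item In the near case, $X'_i$ has no hole, and the hole of $X_i$ is $[b_i+q+\tau-1,\,z_i)$. Its length is $A_{i+1}+1$.
\end{itemize}
We speak of F-holes and X-holes accordingly. The hole of a job $j$ lies in $[e_j,e_j+A)$. So all holes lie in $[q+B,H)$, and any two are at least $2A$ apart.

Let $h(t)=i-1+\eta_{is}$ in step $s$ of block $i$, let $h(t)=-1$ in the holes, and let $h(t)=0$ elsewhere. The remaining jobs make $h$ the overload of the machines. Let $g(t)$ be $h(t)$ minus the number of long jobs whose base interval contains $t$. This step function vanishes outside $[B,H)$. Counting a jump of size $v$ as $v$ unit jumps, $g$ has equally many upward and downward jumps. We take this number as the number $m$ of machines.
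\begin{description}
\item[S-jobs:] These jobs have length $p$. They come in \emph{chains}, that is, sequences of jobs with abutting base intervals. For each downward jump of $g$, at a time $t$, one chain starts in $(-p,0]$ and ends at $t$. For each upward jump, at a time $t$, one chain starts at $t$ and ends in $[H,H+p)$. The latter chain is empty if $t=H$.
\end{description}
A time $t\in[0,H)$ lies in exactly $m+g(t)$ chains. Therefore
\begin{equation}\label{eq: load}
\text{each $t\in[0,H)$ lies in exactly $m+h(t)$ base intervals.}
\end{equation}
A time $t<0$ lies in at most $m$ base intervals. A time $t\ge H$ lies in at most $m-1$, because job $Z$ causes an upward jump at $H$. We have $m=O(n^2)$ and $H\le2q$, so there are $O(n^2q/p)$ jobs. The instance can be written in unary in time polynomial in $q$.

Finally, let $Q$ be the integral of $h$ over the blocks, and put
\[
\Gamma=\begin{cases}\binom n2+\kappa&\text{in the far case,}\\[2pt]
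\tau\binom n2+\kappa&\text{in the near case,}\end{cases}
\qquad\qquad \OPT=2Q-\lambda Y_M-\Gamma .
\]
The F-holes have total length $\lambda Y_M$. The X-holes have total length $n(n+1)$ in the far case and $\Gamma+n-\kappa$ in the near case.

\begin{Theorem}\label{thm: two}
Let $1\le p<q$ be integers with $q\ge(4n)^6$. The sets $T_1,\dots,T_n$ contain an exact cover if and only if the instance above, in which all $p_j\in\{p,q\}$, can be scheduled with total delay at most $\OPT$.
\end{Theorem}

Both implications use the following notion. Given a schedule, let $w_j$ be the time that job $j$ spends waiting \emph{inside the blocks}. The interval $[e_j,e_j+w_j)$ is the \emph{shadow} of $j$. Since $C_j\ge e_j+w_j$, a job is unfinished throughout its shadow. A part of a hole is \emph{covered} if it lies in the union of the shadows.

\medskip
$(\Rightarrow)$
Let $x$ be the indicator vector of an exact cover. Put $y_0=0$ and $y_i=i-1+x_i$. We first select some X-jobs and S-jobs so that exactly $y_i$ of them wait throughout block $i$.

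In the far case, note that $y_i-y_{i-1}\in\{0,1,2\}$. We let this many of the jobs $X'_i,X_i$ wait throughout blocks $i,\dots,n$. Each of them covers its own hole. The covered length of the X-holes is $\sum_i(y_i-y_{i-1})(n+1-i)=\sum_iy_i=\Gamma$.

In the near case, $g$ jumps down at the start of the hole of $X_i$. Let $S_i$ be the last job of the chain that ends there. It is released at time $b_i+\tau-1+d$, which is after block $i$ and before any later block. If $x_i=1$, we let $X_i$ wait throughout blocks $i,\dots,n$, and its shadow covers its hole. If $x_i=0$, we let $S_i$ wait throughout blocks $i+1,\dots,n$, and its shadow covers all of that hole except the last unit. The covered length of the X-holes is $\sum_iA_{i+1}+\kappa=\Gamma$.

Next, we let $F_k$ wait in step $s$ of block $i$ whenever $\eta_{is}-x_i\ge k$. Exactly $y_i+\eta_{is}-x_i=h(t)$ jobs now wait at each time $t$ of this step. By Lemma~\ref{lem: stairs}(a), the shadow of $F_k$ coincides with its hole.

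The shadows are pairwise disjoint, have total length $Q$, and lie in the base interval $[W,H)$ of $Z$. We let $Z$ wait at those times that belong to a shadow but not to a hole. No job waits at any other time. By~\eqref{eq: load}, at most $m$ jobs run at any time in $[0,H)$. The same is true before time $0$. After time $H$, only $Z$ and at most $m-1$ S-jobs run. So the schedule is feasible. Job $Z$ has delay $Q-\lambda Y_M-\Gamma$ and the other jobs have total delay $Q$, which adds up to $\OPT$.

\medskip
$(\Leftarrow)$
Fix a schedule with total delay at most $\OPT$. Let $\alpha_j$ be the amount of block time after $r_j$, so that $w_j\le\alpha_j\le A$. We first determine which shadows can meet which holes.

\begin{Lemma}\label{lem: shadows}
Every shadow lies in $[0,H)$ and meets at most one hole. The shadow of a long job can meet only the hole of that job. If the shadow of an S-job $j$ meets a hole, then we are in the near case, the hole belongs to some $X_i$ and starts no earlier than $e_j$, and
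\[
\alpha_j\ge A_{i+1},\qquad e_j+\alpha_j\le z_i-1 .
\]
\end{Lemma}

\begin{proof}
Let $j$ have a nonempty shadow. Then $r_j<UB+\tau<W$, and so $0<e_j\le e_j+\alpha_j\le H$. The first two claims now follow from $w_j\le A$ and the spacing of the holes.

Let $j$ be an S-job. In the far case its shadow ends by $W+p+A\le q$, before all holes. So assume the near case, where $p\ge W$.

Suppose that the chain of $j$ belongs to a downward jump. Such jumps occur only up to time $W$ and at the starts of X-holes. (At the start of an F-hole, the jump of $h$ is cancelled by the end of the base interval of its owner.) If $j$ is not one of the jobs $S_i$ defined above, then $e_j\le\max\{W,H-p\}\le q$, and its shadow ends before all holes. If $j=S_i$, then $e_j$ is the start of the hole of $X_i$, $\alpha_j=A_{i+1}$, and $e_j+\alpha_j=z_i-1$.

Suppose that the chain belongs to an upward jump. Such jumps occur only in the blocks and after time $q$. Since $r_j<W\le p$, job $j$ is the first of its chain, and $r_j$ lies in some block $i$. Then $\alpha_j=A_i-(r_j-b_i)\ge A_{i+1}$ and $e_j+\alpha_j=z_i-d\le z_i-1$. Moreover, $b_i+q-d\le e_j\le b_i+q+\tau-1$. As $B=3A+d$, this puts $e_j$ after all earlier holes and no later than the start of the hole of $X_i$.
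\end{proof}

By~\eqref{eq: load}, at least $h(t)$ jobs wait at each time $t$ in a block. Write the actual number as $h(t)+\xi(t)$. Let $\Xi=\sum_jw_j-Q\ge0$ be the integral of $\xi$ over the blocks, and let $u$ be the total uncovered length of the holes.

\begin{Lemma}\label{lem: cover}
The covered length of the X-holes is at least $\Gamma$, and $u+\Xi\le n(n+1)$.
\end{Lemma}

\begin{proof}
Suppose that $t\in[0,H)$ lies in $v(t)$ shadows. By~\eqref{eq: load}, at least $m+h(t)+v(t)$ jobs are released and unfinished at $t$. Outside the holes, at least $h(t)+v(t)$ of them wait. In a hole, at least $v(t)-[v(t)\ge1]$ of them wait. Let $K$ be the total covered length of the holes. Integrating over $[0,H)$ gives
\[
\OPT\ \ge\ Q+\sum_jw_j-K\ =\ 2Q+\Xi-K .
\]
Thus $K\ge\lambda Y_M+\Gamma+\Xi$. Both claims follow, because the F-holes have total length $\lambda Y_M$ and the X-holes have total length at most $\Gamma+n(n+1)$.
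\end{proof}

The next lemma says that covering the X-holes forces all-or-nothing decisions.

\begin{Lemma}\label{lem: choice}
There is a set $J$ of at most $2n$ jobs, none of them an F-job, with indices $i(j)\in\{1,\dots,n+1\}$ for $j\in J$, such that:
\begin{itemize}
\item[(i)] each $j\in J$ waits throughout blocks $i(j),\dots,n$, except for a total time of at most $n$;
\item[(ii)] $\sum_{j\in J}(n+1-i(j))\ge\binom n2+\kappa$.
\end{itemize}
\end{Lemma}

\begin{proof}
In the far case, let $J$ consist of the X-jobs whose shadows meet their holes, and put $i(j)=i$ for $j\in\{X'_i,X_i\}$. Such a job has $\alpha_j=A_i$ and $w_j\ge A_i-n$, which gives (i). By Lemma~\ref{lem: shadows}, no other X-hole is met by a shadow. The sum in (ii) is the total length of the holes of the jobs in $J$, so it is at least $\Gamma$ by Lemma~\ref{lem: cover}.

In the near case, let $u_i$ be the uncovered length of the hole of $X_i$. By Lemma~\ref{lem: cover}, $\sum_iu_i\le n-\kappa$. Hence $u_i<1$ for at least $\kappa$ indices $i$.

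Consider any $i$ such that $i<n$ or $u_i<1$. The hole of $X_i$ is longer than $u_i$, so some shadow meets it. By Lemma~\ref{lem: shadows}, every such shadow starts no later than the hole. So the covered part is an initial segment of the hole, and one of these shadows, that of a job $j$, satisfies $e_j+w_j\ge z_i-u_i$. We put $j$ into $J$. Different indices $i$ give different jobs, since a shadow meets at most one hole.

Whether $j$ is $X_i$ or an S-job, we have $\alpha_j\ge A_{i+1}$ and $e_j+\alpha_j\le z_i$, and thus $\alpha_j-w_j\le u_i\le n$. If $u_i<1$, then $j$ is not an S-job, by Lemma~\ref{lem: shadows}. In that case $j=X_i$, and we put $i(j)=i$. Otherwise we put $i(j)=i+1$. Now (i) holds, and the sum in (ii) equals $\sum_{i<n}(n-i)+|\{i:u_i<1\}|\ge\binom n2+\kappa$.
\end{proof}

Let $y_i=|\{j\in J:i(j)\le i\}|$ and $x_i=y_i-(i-1)$ for $i=1,\dots,n$. By Lemma~\ref{lem: choice}(ii), $\sum_ix_i\ge\kappa$. For a time $t$ in block $i$, let $\zeta(t)$ be the number of jobs $j\in J$ with $i(j)\le i$ that do not wait at $t$. By Lemma~\ref{lem: choice}(i), the integral of $\zeta$ over the blocks is at most $2n^2$.

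Fix $k\in\{0,\dots,M\}$. At a time $t$ in step $s$ of block $i$, the number of waiting jobs among $F_1,\dots,F_k$ is at most
\[
\min\{k,\ h(t)+\xi(t)-y_i+\zeta(t)\}\ \le\ \min\{k,\eta_{is}-x_i\}+\xi(t)+\zeta(t).
\]
The holes of $F_1,\dots,F_k$ have total length $\lambda Y_k$, and only their owners can cover them. Integrating over the blocks, we obtain
\[
\lambda Y_k-u\ \le\ w_{F_1}+\dots+w_{F_k}\ \le\ \lambda\psi_k(x)+\Xi+2n^2 .
\]
By Lemma~\ref{lem: cover}, $\lambda(Y_k-\psi_k(x))\le3n^2+n<\lambda$. Since $Y_k$ and $\psi_k(x)$ are integers, $\psi_k(x)\ge Y_k$. Lemma~\ref{lem: stairs}(b) now yields an exact cover, and Theorem~\ref{thm: two} is proved.

\begin{Corollary}
$P|\pmtn,r_j|\sum C_j$ is strongly $\NP$-hard under each of the following restrictions, where $p$ and $q$ are part of the input:
(a) all $p_j\in\{p,p+1\}$;
(b) all $p_j\in\{1,q\}$;
(c) all $p_j\in\{p,\rho p\}$, for any fixed rational $\rho>1$.
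\end{Corollary}

\begin{proof}
In each case there is an admissible pair $p<q$ with $(4n)^6\le q=O(n^6)$.
\end{proof}

In contrast, if all $p_j\le q$ for a constant $q$, then the problem is polynomial. Some optimal schedule preempts only at integer times (see~\cite{BBCDKS07,BCDP15}), and it uses only time slots within distance $Nq$ of a release time. A dynamic program over these slots has to store only the number of released jobs with each remaining time $1,\dots,q$, which gives at most $(N+1)^q$ states per slot.

\section{A Proof of Hardness of Approximation}
\label{sec: approx}

In this section the objective is the total flow time, and the processing times are unrestricted. The notation is independent of Section~\ref{sec: two}.

We reduce from \textsc{Multicolored Clique}. Given a graph on vertices $1,\dots,\nu$, colored with $k\ge2$ colors, the question is whether some clique has one vertex of each color. For any computable $f$, this problem cannot be solved in time $f(k)\nu^{O(1)}$ unless $\mathrm{FPT}=\mathrm W[1]$, nor in time $f(k)\nu^{o(k)}$ unless ETH fails~\cite{C15}. We assume that every two colors are joined by some edge.

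We first rewrite the question as a system of equations. Let $L=2k+1$. For each \emph{layer} $l=1,\dots,L$ and \emph{column} $c=1,\dots,k+1$ there is a variable $x_{l,c}$, whose value must be taken from a given list of integers. Put $x_{0,c}=x_{L+1,c}=0$. For each \emph{row} $l=0,\dots,L$, the columns are partitioned into intervals called \emph{bars}. A bar $b$ in row $l$ carries an equation
\begin{equation}\label{eq: bar}
\sum_{c\in b}(x_{l,c}-x_{l+1,c})=z_b .
\end{equation}

\begin{Lemma}\label{lem: system}
In polynomial time one can construct a system of this form that is solvable if and only if the graph has a multicolored clique. In this system $\sum_bz_b=0$, and every list contains $0$ and is a subset of $\{0,\dots,P\}$, where $P=O(k\nu^3)$.
\end{Lemma}

\begin{proof}
Give vertex $v$ the code $s(v)=2\nu^2v+v^2$, and let $P=k\,s(\nu)$. The sum $s(v)+s(v')$ determines $v+v'$ and $v^2+v'^2$, and hence the pair $\{v,v'\}$.

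Place the colors in columns $1,\dots,k$. In round $a=1,\dots,k$, swap the colors in columns $c$ and $c+1$ for all $c<k$ with $c\equiv a\pmod2$. This is the odd-even transposition network~\cite[Section~5.3.4]{K98}. It reverses the order of the colors, so every two colors are swapped in some round.

In column $k+1$ every list is $\{0,\dots,P\}$. For $c\le k$ and $a=0,\dots,k$, the list of $x_{2a+1,c}$ consists of the codes of the vertices whose color is in column $c$ after $a$ rounds. If round $a$ swaps columns $c$ and $c+1$, then the list of $x_{2a,c}$ consists of the sums $s(v)+s(v')$ over all edges $vv'$ between the two colors, and the list of $x_{2a,c+1}$ is $\{0\}$. In the other columns, layer $2a$ has the same lists as layer $2a-1$.

The bars of rows $2a-1$ and $2a$ are the pairs of columns swapped in round $a$ and the remaining single columns, all with $z_b=0$. Rows $0$ and $L$ consist of one bar each, with $z_b=-P$ and $z_b=P$, respectively.

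In a solution, layer $1$ selects one vertex of each color. For each swap in round $a$, row $2a-1$ forces the two selected vertices to be adjacent, and row $2a$ forces the same two vertices to reappear in layer $2a+1$. So the selected vertices form a clique. Conversely, a clique gives a solution, with column $k+1$ completing the sum of each layer to $P$.

Finally, shift each list so that its minimum is $0$, and adjust the right-hand sides. Each variable occurs in two equations with opposite signs, so $\sum_bz_b$ remains $0$.
\end{proof}

We now build an \emph{auxiliary instance} in which the number of available machines varies over time between $0$ and $m=L+2$. Later we use unit jobs to occupy the unavailable machines.

Time starts at $0$ and passes through the columns in order. Column $c$ consists of the following three intervals for each $l=1,\dots,L$ in turn:
\begin{itemize}
\item \emph{stage} $(l,c)$, of length $\Theta_{l,c}$, with $l+1$ machines;
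\item a \emph{short wall}, of length $W$, with no machines;
\item a \emph{room}, of length $R$, with $m$ machines.
\end{itemize}
Let $S=L(k+1)$ be the number of stages. Each column is followed by a \emph{long wall}, of length $(S+1)W$, with no machines. The last long wall ends at time $T$, and after $T$ all machines are available. There are two types of jobs:
\begin{description}
\item[X-jobs:] Consider stage $(l,c)$. Multiply the values in the list of $x_{l,c}$ by $2^{l-1}$, repeat the value $0$, and write the resulting numbers as $\beta_1\ge\dots\ge\beta_{n-1}=\beta_n=0$, where $n$ depends on the stage. With time measured from the start of the stage, put $r_1=0$ and
\[
p_i=2^lP+\beta_i,\qquad r_{i+1}=\sum_{j<i}p_j+2\beta_i\qquad(i=1,\dots,n).
\]
The stage has jobs $X_1,\dots,X_n$, where $X_i$ has release time $r_i$ and length $p_i$. The length of the stage is $\Theta_{l,c}=r_{n+1}$.
\item[F-jobs:] Each bar $b$ has a job $F_b$. Its \emph{window} extends from the start of the first column of $b$ to the end of the last room in the last column of $b$. The job is released at the start of its window. If $b$ lies in row $l$, the length of $F_b$ is
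\[
\sum_{c\in b}\Big(LR+\sum_{l'>l}\Theta_{l',c}\Big)+2^lz_b .
\]
\end{description}
The idea is that each stage must leave one X-job unfinished, and the choice of this job sets the value of the variable.

Let $N_0$ be the number of these jobs, and let $T_0$ be the total length of the stages and rooms. We choose
\[
R=\sum_{l,c}\Theta_{l,c}+2^L\Big(2P+\max_b|z_b|\Big),\qquad W=4N_0T_0 .
\]
Let $\Phi_0$ be the sum, over all F-jobs, of the lengths of the walls inside their windows.

Since $\beta_i\le2^{l-1}P$, the release times within a stage are nondecreasing. Direct substitution gives
\begin{align}
\Theta_{l,c}&=\sum_jp_j-2^lP,\label{eq: total}\\
\Theta_{l,c}-r_{i+1}&=\sum_{j>i}p_j-\beta_i&&(1\le i\le n),\label{eq: suffix}\\
r_j+p_j&=r_{j+1}+\beta_{j-1}-\beta_j&&(2\le j\le n).\label{eq: overlap}
\end{align}

\begin{Theorem}\label{thm: gap}
If the system~\eqref{eq: bar} is solvable, then the auxiliary instance has a schedule with total flow time at most $\Phi_0+SW+W/4$. Conversely, if it has a schedule with total flow time less than $\Phi_0+SW+W$, then the system is solvable.
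\end{Theorem}

A column lies in the window of exactly one F-job from each row. Within that column we call this job simply \emph{row $l$}.

\medskip
$(\Rightarrow)$
Fix a solution. In stage $(l,c)$ choose $i$ with $\beta_i=2^{l-1}x_{l,c}$. Rows $0,\dots,l-1$ get one machine each. On the last machine we run $X_1,\dots,X_{i-1}$ consecutively from the start of the stage. This respects their release times, since $p_j\ge2\beta_j$ for all $j$. That machine then runs row $l$ until $r_{i+1}$, that is, for time $2\beta_i$.

Each job $X_j$ with $j>i$ runs without interruption from its release time. By~\eqref{eq: overlap}, $X_n$ then ends with the stage, and for $j<n$ job $X_j$ overlaps $X_{j+1}$ for time $\beta_{j-1}-\beta_j$. This is at most $2^lP-\beta_j\le r_{j+2}-r_{j+1}$, so the overlaps are disjoint and lie within the stage. Their total length is $\beta_i$. During the overlaps, row $l-1$ gives up its machine.

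Job $X_i$ runs in the next room, and all rows run throughout every room. In column $c$, row $l$ therefore receives time
\begin{equation}\label{eq: receives}
LR+\sum_{l'>l}\Theta_{l',c}+2^l(x_{l,c}-x_{l+1,c}).
\end{equation}
By~\eqref{eq: bar}, every F-job completes at the end of its window. The walls contribute $\Phi_0+SW$ to the total flow time, and the other intervals contribute at most $N_0T_0=W/4$.

\medskip
$(\Leftarrow)$
Fix a schedule with total flow time less than $\Phi_0+(S+1)W$. An X-job is \emph{carried} if it is unfinished at the end of its stage.

\begin{Lemma}\label{lem: windows}
Every F-job completes within its window, and at most $S$ X-jobs are carried.
\end{Lemma}

\begin{proof}
By the choice of $R$, an F-job is longer than the total length of the stages and rooms that precede the last room in its window. So it waits during all walls in its window, which accounts for flow time $\Phi_0$. An F-job that exceeds its window waits during a further long wall, and each carried job waits during a short wall. The bound on the total flow time gives both claims.
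\end{proof}

Give the F-jobs of row $l$ the weight $2^{-l}$, and let $w(t)$ be the total weight of the F-jobs running at time $t$. Let $\Pi_l=\sum_{l'=0}^{l-1}2^{-l'}$. The \emph{gain} of stage $(l,c)$ is the integral of $w(t)-\Pi_l$ over this stage. Since $\sum_bz_b=0$, the weighted sum of the lengths of the F-jobs equals
\[
SR\,\Pi_{L+1}+\sum_{l,c}\Theta_{l,c}\Pi_l .
\]
By Lemma~\ref{lem: windows}, $w(t)\le\Pi_{L+1}$ in the rooms. Hence the total gain of all stages is at least $0$. It equals $0$ only if all rows run throughout every room.

\begin{Lemma}\label{lem: gain}
If stage $(l,c)$ has $a$ carried jobs, then its gain is at most $\frac32P(a-1)$, and the inequality is strict for $a=0$. If $X_i$ is the only carried job and the gain is $0$, then in this stage rows $l'<l-1$ always run, row $l-1$ waits for time $\beta_i$, row $l$ runs for time $2\beta_i$, and rows $l'>l$ never run.
\end{Lemma}

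\begin{proof}
Let $v(t)$ be $1$ minus the number of X-jobs of this stage that run at time $t$. At most $l+v(t)$ rows run at $t$. For $\theta\in\{2^{-l},2^{1-l}\}$ this gives
\begin{equation}\label{eq: price}
w(t)\ \le\ \sum_{l'=0}^L\max\{2^{-l'}-\theta,0\}+\theta\,(l+v(t))\ =\ \Pi_l+\theta\,v(t).
\end{equation}
Equality requires that exactly $l+v(t)$ rows run, including all rows of weight above $\theta$ and no row of weight below $\theta$.

If $a=0$, take $\theta=2^{1-l}$. By~\eqref{eq: total}, the integral of $v$ is $-2^lP$, so the gain is at most $-2P$.

If $a\ge1$, let $X_i$ be the carried job of largest index. Let $I_1$ and $I_2$ be the integrals of $v$ over the parts of the stage before and after $r_{i+1}$. The jobs $X_j$ with $j>i$ run entirely in the second part, so $I_2\le-\beta_i$ by~\eqref{eq: suffix}. Each of the other $a-1$ carried jobs has length at most $\frac32\,2^lP$, so~\eqref{eq: total} gives $I_1+I_2\le\beta_i+\frac32\,2^lP(a-1)$. We apply~\eqref{eq: price} with $\theta=2^{-l}$ in the first part and with $\theta=2^{1-l}$ in the second. The gain is then at most
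\[
2^{-l}\big((I_1+I_2)+I_2\big)\ \le\ \tfrac32P(a-1).
\]

If $a=1$ and the gain is $0$, all these inequalities are tight. Then $I_1=2\beta_i$ and $I_2=-\beta_i$, and the conditions for equality in~\eqref{eq: price} give the last claim.
\end{proof}

By Lemmas~\ref{lem: windows} and~\ref{lem: gain}, the total gain is at most $0$, and it is negative if some stage has no carried job. We have seen that it is at least $0$. So every stage has exactly one carried job and gain $0$, and all rows run throughout every room.

If $X_i$ is carried in stage $(l,c)$, put $x_{l,c}=\beta_i/2^{l-1}$. This value belongs to the list of $x_{l,c}$. By Lemma~\ref{lem: gain}, row $l$ receives exactly the time~\eqref{eq: receives} in column $c$. Comparing with the length of $F_b$ gives~\eqref{eq: bar} for every bar $b$. This proves Theorem~\ref{thm: gap}.

\medskip
It remains to make the number of machines constant. Let $\mu(t)$ be the number of machines available at time $t$, and put
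\[
\Delta=\int_0^T(m-\mu(t))\,dt,\qquad \Phi=\Phi_0+\Delta+SW+W/2,\qquad \lambda=2m\Phi T^2+1 .
\]
The \emph{final instance} has $m$ machines. It contains the X-jobs and F-jobs, with all release and processing times multiplied by $\lambda$. In addition, at each time $t=0,1,\dots,\lambda T-1$ we release $m-\mu(t/\lambda)$ unit jobs. There are $\lambda\Delta$ unit jobs in total.

\begin{Lemma}\label{lem: final}
If the system~\eqref{eq: bar} is solvable, then the final instance has a schedule with total flow time at most $\lambda(\Phi-W/4)$. If it has a schedule with total flow time at most $\lambda\Phi$, then the system is solvable.
\end{Lemma}

\begin{proof}
For the first claim, stretch the schedule from Theorem~\ref{thm: gap} by $\lambda$ and run each unit job at its release time.

For the second claim, suppose that at some integer time, $y$ unit jobs released strictly earlier are unfinished. At most $m$ unit jobs are released at a time, so their flow times add up to at least $y^2/(2m)$. Hence $y\le\sqrt{2m\lambda\Phi}<\lambda/T$. It follows that, for each $t=0,\dots,T-1$, the X-jobs and F-jobs receive less than $\lambda(\mu(t)+1/T)$ time in $[\lambda t,\lambda(t+1))$.

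Consider the usual flow network of the auxiliary instance. The source is joined to each job $j$ with capacity $p_j$. Job $j$ is joined with capacity $1$ to each unit slot in $[r_j,\lceil C_j/\lambda\rceil)$, where $C_j$ refers to the given schedule. Slot $t$ is joined to the sink with capacity $\mu(t)$. The given schedule, scaled down by $\lambda$, defines a flow of value $\sum_jp_j$ that exceeds the capacities by less than $1$ in total. So the maximum flow has value greater than $\sum_jp_j-1$, and therefore some integral flow has value $\sum_jp_j$.

This flow is a schedule of the auxiliary instance in which each job $j$ completes by $\lceil C_j/\lambda\rceil$. The unit jobs had total flow time at least $\lambda\Delta$, so the new schedule has total flow time at most $\Phi-\Delta+N_0<\Phi_0+SW+W$. Theorem~\ref{thm: gap} now applies.
\end{proof}

\begin{Corollary}
There is a constant $\gamma>0$ such that the following holds for every computable $f$, even for instances $I$ written in unary. The total flow time cannot be approximated within $1+\gamma/m^4$ in time $f(m)\,|I|^{O(1)}$ unless $\mathrm{FPT}=\mathrm W[1]$, nor in time $f(m)\,|I|^{o(m)}$ unless ETH fails. In particular, it has no EPTAS unless $\mathrm{FPT}=\mathrm W[1]$, and no approximation scheme with running time $f(1/\varepsilon)\,|I|^{o(\varepsilon^{-1/4})}$ unless ETH fails.
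\end{Corollary}

\begin{proof}
The final instance has $m=2k+3$ machines, and it can be written in unary in time $2^{O(k)}\nu^{O(1)}$. We have $S=O(k^2)$ and
\[
T=T_0+SW+(k+1)(S+1)W=O(k^3W).
\]
Both $\Phi_0$ and $\Delta$ are at most $mT$, so $\Phi=O(m^4W)$. Choose $\gamma$ so that $\gamma/m^4\le W/(4\Phi)$ always holds. By Lemma~\ref{lem: final}, a $(1+\gamma/m^4)$-approximate schedule has total flow time at most $\lambda\Phi$ if and only if the system is solvable. By Lemma~\ref{lem: system}, this decides \textsc{Multicolored Clique}. For the last sentence take $\varepsilon=\gamma/m^4$.
\end{proof}

\end{document}
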